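# On the Sufficiency of Two-Point Mixup for Calibrating Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup often yields better probability estimates than standard training, even though its loss only sees a model along finitely many line segments. To avoid this difficulty, Chidambaram and Ge (2024) proved their calibration guarantee for a variant that mixes $d+1$ points in $\mathbb R^d$, and conjectured that the structure of practical models makes two points enough. We show that the answer depends on model size and architecture.

Consider models built on an *arbitrary* fixed feature map and trained on $N$ samples with an arbitrarily small logit penalty. We prove that mixing $m\le d$ points forces every near-minimizer to the population Mixup prediction for up to $N^{md/(d-m+1)}$ features, ignoring logarithms. The features need no regularity, and the exponent is optimal. Ordinary Mixup therefore raises the threshold from $N$ to $N^{2d/(d-1)}$, which exceeds $N^2$ in every dimension. For fully trained one-hidden-layer ReLU networks, with unbounded weights and no penalty, we prove the same conclusion below width $N^{d/(d-1)}/\log N$. In the plane this is optimal up to the logarithm. Both results hold for every distribution with a density, and give arbitrarily small KL error for suitable mixing weights. In contrast, deep networks with $N\,\mathrm{polylog}\,N$ parameters can nearly minimize the Mixup loss while carrying no information about test labels.

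## 1 Introduction

A classifier whose output informs a decision should report reliable probabilities. Large networks trained by empirical risk minimization (ERM) often do not (Guo et al., 2017). One remedy is to transform the logits after training, as temperature scaling does. Another is to change the objective. A prominent example is Mixup (Zhang et al., 2018), which trains on convex combinations of pairs of examples and improves calibration in practice (Thulasidasan et al., 2019).

Chidambaram and Ge (2024) gave a reason to prefer the second remedy. When classes overlap, temperature scaling cannot repair certain interpolating models, whereas a mixing objective constrains the model away from the training points. Their positive result, however, does not cover ordinary Mixup in any dimension above one. The segments between training points have measure zero, so an unrestricted model can fit them and behave arbitrarily on test data. They therefore mix $d+1$ points at a time, and conjecture that for neural networks two points induce similar neighborhood constraints.

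For models with far fewer than $N$ parameters, such constraints follow from classical uniform convergence, and ERM works as well. The conjecture matters for overparameterized models, which leads to the following question:

> *How large can a model be before its values on the mixed training points stop determining its predictions on test points, and how does this depend on the number of points mixed?*

### 1.1 Main Contributions and Outline

Sections 2 and 3 formalize the question. We say that Mixup *pins down* a model class if all near-minimizers converge to the population Mixup prediction. For mixing weights concentrated near the endpoints, this implies small calibration error.

Section 4 contains the main results. For ordinary two-point Mixup they are as follows. "Failure" means that some near-minimizer is asymptotically no better than a constant prediction, even after the best possible transformation of its logits.

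| Model class | Pinned down at sizes $\ll$ | Failure possible at sizes $\gg$ |
|---|---|---|
| Arbitrary fixed features (small logit penalty) | $(N/\log N)^{2d/(d-1)}$ | $N^{2d/(d-1)}$ |
| One hidden layer, all weights trained | $N^{d/(d-1)}/\log N$ | $N^2$ |
| Polylogarithmic depth | | $N\,\mathrm{polylog}\,N$ |

For ERM, failure is possible in the first two rows as soon as the size is $\gg N$. The conjecture thus holds throughout a polynomially overparameterized range for fixed features and for shallow networks. The last row shows that no comparable statement can follow from a parameter count alone.

The main point is that *no smoothness is needed*. We assume neither a Lipschitz bound nor a bound on the weights. Mixing itself smooths: integrating over a random segment damps high frequencies, and a space of dimension $P$ has only a limited amount of energy at each frequency. Complete proofs are in Appendix A.

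### 1.2 Related Work

**Mixup and calibration.** The closest work is Chidambaram and Ge (2024). They obtain $O(1)$ KL error as the number of classes grows, by mixing $d+1$ nearby points under coverage and balance assumptions on the mixed points. Their models are otherwise essentially unrestricted. We restrict model size and fix the number of classes. In return we treat two-point mixing, assume only that the inputs have a density, and obtain arbitrarily small error. Chidambaram et al. (2022) computed the Mixup-optimal prediction on the mixed points. Zhang et al. (2022) studied calibration for linear models and Gaussian data.

**Mixup and generalization.** Carratino et al. (2022) and Zhang et al. (2021) interpret Mixup as a data-dependent regularizer. Oh and Yun (2023) study its sample complexity for linear classifiers. Liu et al. (2023) show that prolonged Mixup training can hurt generalization. Our results locate the model sizes at which overfitting the Mixup loss becomes possible.

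**Techniques.** Least squares in a $P$-dimensional space is stable with about $P\log P$ independent samples when leverage scores are uniformly bounded (Cohen et al., 2013; see Adcock, 2024). Here the number of independent samples is far below $P$. We adapt the leverage reweighting lemma of Cohen et al. (2015), and use a version of the classical smoothing estimate for the X-ray transform (Natterer, 1986). That U-statistics estimate convolution densities unusually well goes back to Frees (1994). Minsker and Wei (2019) give moment inequalities for matrix U-statistics of order two; we prove a lower bound for every fixed order that needs only a second moment and bounded conditional means. Our argument for trained networks is inspired by random restrictions of threshold circuits (Kane and Williams, 2016).

## 2 Theoretical Preliminaries

**Notation.** The dimension $d\ge2$, the number of classes $k$, and a distribution $\pi$ on $\mathbb R^d\times[k]$ are fixed, and $N\to\infty$. We assume that the marginal $\pi_X$ has a Lebesgue density $f_X$. The vector of conditional class probabilities is $\eta(x)$. The training examples $\zeta_i=(x_i,y_i)$, $i\in[N]$, are i.i.d. from $\pi$.

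A model is a Borel map $g:\mathbb R^d\to\mathbb R^k$, and $\phi$ is the softmax. Superscripts denote coordinates. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $H$ for entropy, and $t_+=\max(t,0)$.

**Calibration.** Following Chidambaram and Ge (2024), we measure error by the expected KL divergence from $\eta$. This is stricter than expected calibration error, since it also penalizes uninformative predictions. Our negative results allow any post-training transformation of the logits, chosen with knowledge of $\pi$ and $g$:

$$\mathrm{Err}(g)=\inf_\rho\ \mathbb E_{X\sim\pi_X}\big[d_{\mathrm{KL}}\big(\eta(X),\rho(g(X))\big)\big].$$

Here $\rho$ ranges over all measurable maps from logits to probability vectors, including temperature scaling. A constant $\rho$ shows that $\mathrm{Err}(g)$ never exceeds the mutual information $I(X;Y)$.

## 3 Training Approaches

### 3.1 Empirical Risk Minimization and Mixup

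Fix $1\le m\le d$ and a distribution of nonnegative weights $\lambda=(\lambda_1,\dots,\lambda_m)$ summing to one. For $m\ge2$ we assume that $(\lambda_1,\dots,\lambda_{m-1})$ has a density $w$. Given examples $(X_j,Y_j)_{j\le m}$ and independent weights, put

$$Z=\sum_j\lambda_jX_j,\qquad \tilde Y=\sum_j\lambda_je_{Y_j},$$

where $e_y$ is a one-hot vector. Under $\mathbb E$, the examples are independent draws from $\pi$. Under $\hat{\mathbb E}$, they are a uniformly random ordered tuple of distinct training examples. For $\gamma\ge0$ the *$m$-point Mixup objective* is

$$\hat J_\gamma(g)=\hat{\mathbb E}\Big[-\sum_y\tilde Y^y\log\phi^y(g(Z))+\frac\gamma2|g(Z)|^2\Big].$$

The case $m=1$ is ERM and $m=2$ is ordinary Mixup. The optional logit penalty has been used, for example, by Pezeshki et al. (2021). It involves only the values of $g$ on the mixed points, so it imposes no smoothness.

**Definition 3.1 (Near-Minimizer).** Given model classes $\mathcal G_N$, a sequence of data-dependent models $g_N\in\mathcal G_N$ is a near-minimizer if $\hat J_\gamma(g_N)-\inf_{\mathcal G_N}\hat J_\gamma\to0$ in probability.

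### 3.2 Neighborhood Constraints

Let $\mu$ be the population law of $Z$, and let $\eta_{\mathrm{mix}}(z)=\mathbb E[\tilde Y\mid Z=z]$. We define the *population Mixup prediction* $p^*$ as follows. For $\gamma=0$ it is $\eta_{\mathrm{mix}}$. For $\gamma>0$ it is $\phi(g^*)$, where $g^*(z)$ minimizes

$$u\mapsto-\sum_y\eta_{\mathrm{mix}}^y(z)\log\phi^y(u)+\frac\gamma2|u|^2.$$

The first-order condition and comparison with $u=0$ give

$$\phi(g^*)+\gamma g^*=\eta_{\mathrm{mix}},\qquad \gamma|g^*|^2\le2\log k.\tag{3.1}$$

**Definition 3.2 (Pinning).** The objective $\hat J_\gamma$ pins down $(\mathcal G_N)$ if every near-minimizer satisfies $\int|\phi(g_N)-p^*|_1\,d\mu\to0$ in probability.

Since $\mu$ has a density, pinning is a full-dimensional constraint of the kind conjectured by Chidambaram and Ge. It also gives calibration on test data.

**Lemma 3.3.** We have $\pi_X\ll\mu$. Moreover, for every $\varepsilon>0$ there are $\alpha_0,\gamma_0,\kappa>0$, depending only on $\pi$ and $\varepsilon$, with the following property. Suppose $m=2$, $\lambda_1\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\le\alpha_0$, and $0\le\gamma\le\gamma_0$. If $\hat J_\gamma$ pins down $(\mathcal G_N)$, then every near-minimizer satisfies

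$$\mathbb E_{X\sim\pi_X}\big[d_{\mathrm{KL}}\big(\eta(X),(1-\kappa)\phi(g_N(X))+\kappa/k\big)\big]\le\varepsilon\tag{3.2}$$

with probability tending to one.

The floor $\kappa/k$ only prevents rare inputs from contributing an unbounded divergence.

## 4 Main Theoretical Results

We begin with a counting argument that identifies the exponent. We then show that this example is the worst case among all fixed feature maps, and finally turn to networks that learn their features.

### 4.1 Warm-Up: Histogram Features

**Definition 4.1 (Linear Dimension and Richness).** A class $\mathcal G_N$ has linear dimension at most $P_N$ if all coordinate functions of its models lie in one vector space $V_N$ of $\mu$-square-integrable functions, with $\dim V_N\le P_N$. Neither $\mathcal G_N$ nor $V_N$ may depend on the training data. The classes are *rich* if $\inf_{g\in\mathcal G_N}\|g-f\|_{L^2(\mu)}\to0$ for every bounded Borel $f:\mathbb R^d\to\mathbb R^k$.

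Linear heads on frozen backbones, random feature models, and networks linearized at initialization all have linear dimension at most a constant times their parameter count.

**Proposition 4.2.** Let $1\le m\le d$, $\gamma>0$, and $P_N/N^{md/(d-m+1)}\to\infty$. There are rich histogram classes of linear dimension at most $P_N$ whose minimum-norm minimizers of $\hat J_\gamma$ satisfy $\mathrm{Err}(g_N)\to I(X;Y)$.

**Proof Sketch.** Divide a box into $P$ equal cubes. Each of the at most $N^m$ mixing simplices meets $O(P^{(m-1)/d})$ cubes. If $N^mP^{(m-1)/d}\ll P$, most cubes never enter the objective, and the model is zero on them.

### 4.2 Generalizing to Arbitrary Features

For histograms it is plausible that visiting most cubes is enough. General features can be discontinuous, highly oscillatory, and globally supported. A single direction in $V_N$ that vanishes on the mixed points but is large on test points would destroy pinning. Our main theorem shows that, up to logarithms, no feature map is worse than a histogram.

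**Theorem 4.3.** Let $2\le m\le d$ and $\gamma>0$. Then $m$-point Mixup pins down every rich sequence of classes with linear dimension

$$P_N=o\Big((N/\log N)^{\frac{md}{d-m+1}}\Big).$$

**Proof Sketch.** After discarding a small amount of mass, we may take an orthonormal basis with $\sum_a\psi_a^2=O(P)$. For a unit function $u$, the Fourier energy of the family $(u\psi_a)_a$ has height $O(1)$ by Bessel's inequality, and total mass $O(P)$. Integration over a random simplex damps the energy at frequency $\xi$ by $|\xi|^{-(m-1)}$. Hence the Gram matrix of a single simplex has second moment $O(P^{1-(m-1)/d})$.

Averaging over even one vertex makes this matrix bounded. That allows the $N^m$ dependent simplices to act, up to logarithms, as independent observations. When $P^{1-(m-1)/d}\ll(N/\log N)^m$, the empirical Gram matrix is bounded below and the label noise has little correlation with $V_N$. Strong convexity finishes the proof.

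Apply Proposition 4.2 with $m=1$, and Theorem 4.3 and Lemma 3.3 with $m=2$. This separates ordinary Mixup from every transformation of the ERM logits within one model class.

**Corollary 4.4.** Suppose $P_N/N\to\infty$ and $P_N=o((N/\log N)^{2d/(d-1)})$. There are classes of linear dimension at most $P_N$ such that, for every $\pi$ with a density, every $\varepsilon>0$, and all sufficiently small fixed $\alpha,\gamma>0$:

1. the minimum-norm ERM solution has $\mathrm{Err}(g_N)\to I(X;Y)$;
2. every near-minimizer of two-point Mixup with $\mathrm{Beta}(\alpha,\alpha)$ weights satisfies (3.2) with probability tending to one.

### 4.3 Fully Trained Networks

Theorem 4.3 does not apply when the features adapt to the data. Let $\mathcal G_N$ now consist of all fully connected ReLU networks of a given architecture, with a fixed number of hidden layers and arbitrary real weights. Assume that the first hidden layer has width $n_1\to\infty$, and that any later hidden layers have width at least $2k$. Let $W_1$ count the incoming weights, biases, and outgoing weights of the first hidden layer. Let $W_2$ count all other parameters.

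**Theorem 4.5.** Let $2\le m\le d$ and $\gamma=0$. Then $m$-point Mixup pins down $(\mathcal G_N)$ whenever

$$W_1=o\big(N^{\frac d{d-m+1}}/\log N\big),\qquad W_2=o(N/\log N).$$

In particular, ordinary Mixup pins down one-hidden-layer networks of any width $n_1\to\infty$ with $n_1=o(N^{d/(d-1)}/\log N)$.

**Proof Sketch.** Restrict the network to a cube of side $h$. On a typical cube, all but an $O(h)$ fraction of the first-layer neurons are affine, so only $O(W_1h+W_2)$ parameters remain. About $N^mh^{d-m+1}$ simplices cross the cube. For $h=N^{-(m-1)/(d-m+1)}$, each cube therefore receives about $N$ observations, which suffices for uniform convergence over the smaller network.

The next two results limit how far this can be extended.

**Proposition 4.6.** Let $1\le m\le d$ and $\gamma=0$. For one-hidden-layer networks with $n_1/N^m\to\infty$, there is a near-minimizer with $\mathrm{Err}(g_N)\to I(X;Y)$ in probability.

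Thus Theorem 4.5 is optimal up to the logarithm when $m=d$, which includes ordinary Mixup in the plane.

**Proposition 4.7.** Let $m=2$ and $\gamma=0$, and suppose $f_X$ is bounded with bounded support. There are feedforward ReLU architectures with $N\,\mathrm{polylog}\,N$ parameters and depth $\mathrm{polylog}\,N$ that admit a near-minimizer with $\mathrm{Err}(g_N)\to I(X;Y)$ in probability.

**Proof Sketch.** The network stores the $N$ training points and sorts the lines joining them to its input by direction. Two directions coincide at a mixed point, which reveals the pair that was mixed. At a typical test point none coincide, and the network outputs zero.

## 5 Conclusion

Mixing two points imposes full-dimensional constraints on models much larger than the sample. For fixed features, the worst-case threshold under $m$-point mixing is $N^{md/(d-m+1)}$ up to logarithms. Shallow networks that learn their features also gain a polynomial factor over ERM. Deep networks can avoid the constraints by recomputing the mixed points from a stored copy of the data.

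These results have limits. They are asymptotic for fixed $d$ and $k$, and the constants in the proofs grow at least exponentially with $d$. They concern near-minimizers, and do not say which ones a nonconvex optimizer finds. We do not know whether the logit penalty can be removed from Theorem 4.3. For $2\le m<d$, the threshold for one-hidden-layer networks remains open between the exponents $d/(d-m+1)$ and $m$.

## A Full Proofs

Constants $C$ may change from line to line. They never depend on $N$ or on the size of the model.

### A.1 Proofs of Lemma 3.3 and Proposition 4.2

**Proof of Lemma 3.3.** Suppose $\pi_X(A)>0$, and let $z_0$ be a Lebesgue density point of $A'=A\cap\{f_X>0\}$. Fix $\lambda$, and draw $m$ points uniformly from a small ball around $z_0$. Their mixture lies in the ball. Its density is at most $m^d$ times the uniform density, because some weight is at least $1/m$. For a small enough ball, all $m$ points and their mixture therefore lie in $A'$ with positive probability. So the tuples in $\{f_X>0\}^m$ whose mixture lies in $A$ have positive measure, for every $\lambda$. Hence $\mu(A)>0$.

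Now let $m=2$ and $\alpha\to0$. The larger weight $\lambda_{\max}$ tends to one in probability. Draw a label $Y'$ from $\tilde Y$. With probability tending to one it is the label of the point with the larger weight. Given $\lambda$ and the other point $X'$, the pair consisting of $Z$ and that label has the law of $\pi$ transported by

$$x\mapsto\lambda_{\max}x+(1-\lambda_{\max})X'.$$

Translations and dilations act continuously on $L^1$. Thus the $L^1$ distance $t_\alpha$ between the law of $(Z,Y')$ and $\pi$ tends to zero. The triangle inequality gives $\int|\eta_{\mathrm{mix}}-\eta|_1d\pi_X\le2t_\alpha$, and so by (3.1),

$$\int|p^*-\eta|_1\,d\pi_X\le2t_\alpha+\sqrt{2k\gamma\log k}.$$

The logarithm is $(k/\kappa)$-Lipschitz on $[\kappa/k,\infty)$. For any probability vector $p$, it follows that

$$d_{\mathrm{KL}}\big(\eta,(1-\kappa)p+\kappa/k\big)\le-\log(1-\kappa)+(k/\kappa)|p-\eta|_1.$$

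Choose $\kappa$ with $-\log(1-\kappa)\le\varepsilon/3$. Then choose $\alpha_0,\gamma_0$ so that $(k/\kappa)\int|p^*-\eta|_1d\pi_X\le\varepsilon/3$. Pinning and $\pi_X\ll\mu$ give $\int|\phi(g_N)-p^*|_1d\pi_X\to0$ in probability, which proves (3.2). ∎

All three negative results use the following observation.

**Lemma A.1.** If $\pi_X(g_N\ne0)\to0$ in probability, then $\mathrm{Err}(g_N)\to I(X;Y)$ in probability.

**Proof.** On $U=\{g_N=0\}$, the prediction $\rho(g_N)$ is constant. By Gibbs' inequality, the contribution of $U$ to the expected divergence is at least

$$\pi_X(U)H(Y\mid X\in U)-H(Y\mid X).$$

This tends to $H(Y)-H(Y\mid X)=I(X;Y)$. The upper bound was noted in Section 2. ∎

**Proof of Proposition 4.2.** Put $n=\lfloor P_N^{1/d}\rfloor$, so that $N^mn^{-(d-m+1)}\to0$. Let $R_N\to\infty$ slowly enough that $R_N/n\to0$ and $R_N^dN^mn^{-(d-m+1)}\to0$. Partition $[-R_N,R_N)^d$ into $n^d$ equal cubes. Take all models that are constant on each cube and zero outside the box. These classes are rich for every $\mu$, since compactly supported continuous functions are dense in $L^2(\mu)$.

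By a volume comparison, an affine subspace of dimension $m-1$ meets at most $Cn^{m-1}$ cubes. The cubes met by mixing simplices thus have total volume at most $CN^mn^{m-1}(2R_N/n)^d\to0$. By absolute continuity their $\pi_X$-measure also tends to zero. The minimum-norm minimizer vanishes on all other cubes, and Lemma A.1 applies. ∎

### A.2 The Smoothing Effect of Mixing

In Sections A.2 to A.4 we assume $2\le m\le d$. For $R\ge1$, let $\chi$ be the indicator that

$$w(\lambda)\le R,\qquad\text{and}\qquad \lambda_j\ge1/R,\quad |X_j|\le R,\quad f_X(X_j)\le R\quad\text{for all }j.$$

Then $\mathbb E\chi\to1$ as $R\to\infty$, and $\chi=1$ implies $|Z|\le R$. Write $\zeta_S=(X_j,Y_j)_{j\in S}$. For any proper subset $S\subsetneq[m]$ and any $f\ge0$, integrating first over one $X_j$ with $j\notin S$ gives

$$\mathbb E[\chi f(Z)\mid\zeta_S]\le R^{d+1}\int f(z)\,dz.\tag{A.1}$$

The next lemma treats the case where all $m$ points are fixed. Write $\mathcal Ff(\xi)=\int f(z)e^{-i\xi\cdot z}dz$, and let $\mathbb E_\lambda$ integrate over the weights only.

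**Lemma A.2.** For $f\in L^2(\mathbb R^d)$ and any function $b$ with $|b(\lambda)|\le1$,

$$\mathbb E\big|\mathbb E_\lambda[\chi\,b(\lambda)f(Z)]\big|^2\le C\int|\mathcal Ff(\xi)|^2|\xi|^{-(m-1)}\,d\xi,$$

where $C$ depends only on $R,d,m$.

**Proof.** Let $\tilde w$ be $bw$ restricted to the weights allowed by $\chi$, viewed as a function on $\mathbb R^{m-1}$. Then $\|\tilde w\|_2^2\le R$. Substitute $v_j=X_j-X_m$ for $j<m$, and bound each input density by $R$. The left side is at most

$$R^m\int_{|v_j|\le2R}\int_{\mathbb R^d}\Big|\int f\Big(x+\sum_{j<m}\lambda_jv_j\Big)\tilde w(\lambda)\,d\lambda\Big|^2dx\,dv.$$

By Plancherel's theorem in $x$, this equals

$$C\int|\mathcal Ff(\xi)|^2\int_{|v_j|\le2R}\big|\mathcal F\tilde w(-\xi\cdot v_1,\dots,-\xi\cdot v_{m-1})\big|^2\,dv\,d\xi.$$

Split each $v_j$ into components parallel and perpendicular to $\xi$. The perpendicular components range over a bounded set. By Plancherel's theorem in $\mathbb R^{m-1}$, the integral over the parallel components is at most $C|\xi|^{-(m-1)}\|\tilde w\|_2^2$. ∎

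### A.3 Proof of Theorem 4.3

We need two lemmas. The first is a version for measures of Lemma 1 of Cohen et al. (2015).

**Lemma A.3.** Let $\nu_0$ be a finite measure, let $V$ be a space of $\nu_0$-square-integrable functions with $\dim V\le P$, and let $L>0$. There is a measurable $\theta$ with values in $[0,1]$ such that $\nu_0(\theta<1)\le P/L$ and, for $\nu_0$-almost every $z$,

$$\theta(z)u(z)^2\le L\int\theta u^2\,d\nu_0\qquad\text{for all }u\in V.$$

**Proof.** Let $\psi$ be the vector of an orthonormal basis of $V$ modulo null functions. Starting from $G_0=I$, define

$$K_t=\psi^\top G_t^{-1}\psi,\qquad\theta_t=\min(1,L/K_t),\qquad G_{t+1}=\int\theta_t\psi\psi^\top d\nu_0.$$

Each $G_t$ is positive definite, since $\theta_t>0$. We have $G_1\preceq G_0$, and by induction both $G_t$ and $\theta_t$ decrease. Since $\theta_tK_t=L$ wherever $\theta_t<1$,

$$L\,\nu_0(\theta_t<1)\le\int\theta_tK_t\,d\nu_0=\mathrm{tr}(G_t^{-1}G_{t+1})\le P.$$

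Put $\theta=\lim_t\theta_t$. The sets $\{\theta_t<1\}$ increase to $\{\theta<1\}$, which gives the measure bound. For every vector $a$, Cauchy–Schwarz gives

$$\theta\,(a\cdot\psi)^2\le\theta_tK_t\,a^\top G_ta\le L\,a^\top G_ta.$$

Let $t\to\infty$ and use dominated convergence. ∎

**Lemma A.4.** Let $M(\zeta_1,\dots,\zeta_m)$ be a positive semidefinite $r\times r$ matrix, possibly depending on $N$, such that

$$\mathbb EM=I,\qquad\mathbb EM^2\preceq vI,\qquad\mathbb E[M\mid\zeta_S]\preceq BI\quad\text{for all }S\subsetneq[m].$$

Suppose $B$ is fixed, $r\le N^{O(1)}$, and $v=o((N/\log N)^m)$. Then $\hat{\mathbb E}M\succeq I/8$ with probability tending to one.

**Proof.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent $r\times r$ matrices satisfy $0\preceq U_i\preceq bI$ and $\sum_i\mathbb EU_i\succeq aI$, then $\sum_iU_i\succeq(a/2)I$ except with probability at most $re^{-a/(8b)}$.

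Put $n=\lfloor N/m\rfloor$, $t=\lceil11B\log(rN)\rceil$, and $s=\lfloor n/t\rfloor$. Choose disjoint index sets $I_{l,j}$ of size $s$ for $l\le t$ and $j<m$, and a further disjoint set $J$ of size $n$. Define

$$A_l(\zeta)=s^{-(m-1)}\sum_{i\in I_{l,1}\times\dots\times I_{l,m-1}}M(\zeta_{i_1},\dots,\zeta_{i_{m-1}},\zeta).$$

For a fresh example $\zeta$ we have $\mathbb EA_l=I$. Consider two different summands. Given their shared arguments, which form a proper subset of the $m$ positions, they are independent with a common mean $U\preceq BI$. Their product therefore has expectation $\mathbb EU^2\preceq B\,\mathbb EU=BI$. It follows that

$$\mathbb EA_l^2\preceq\tau I,\qquad\tau:=v/s^{m-1}+B=o(N/\log N).$$

Obtain $\tilde A_l$ from $A_l$ by capping its eigenvalues at $\tau$. Since $\min(a,\tau)\ge a-a^2/(4\tau)$ for $a\ge0$, we have $\mathbb E\tilde A_l\succeq\frac34I$.

The matrices $U_l=\int\tilde A_l(\zeta)\,d\pi(\zeta)$ are independent. They satisfy $U_l\preceq\int A_l\,d\pi\preceq BI$. The Chernoff bound gives $t^{-1}\sum_lU_l\succeq\frac38I$, except with probability at most $re^{-3t/(32B)}\le1/N$.

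Condition on the examples indexed by the sets $I_{l,j}$, and assume this event. The matrices $t^{-1}\sum_l\tilde A_l(\zeta_j)$, $j\in J$, are independent and bounded by $\tau I$, with mean at least $\frac38I$. A second Chernoff bound gives

$$\frac1{tn}\sum_{l\le t}\sum_{j\in J}A_l(\zeta_j)\succeq\frac3{16}I,\tag{A.2}$$

except with probability at most $re^{-3n/(64\tau)}=o(1)$.

Finally, as in Hoeffding (1963), $\hat{\mathbb E}M$ is the average of the left side of (A.2) over all permutations of the sample. By Markov's inequality, with probability $1-o(1)$ at least two thirds of the permutations satisfy (A.2). The others contribute positive semidefinite matrices. ∎

**Proof of Theorem 4.3.** Fix $\delta\in(0,1/4)$, and write $V=V_N$ and $P=P_N$.

*Step 1: reweighting.* Choose $R$ with $\mathbb E\chi\ge1-\delta$. Let $q$ be the density of the measure $A\mapsto\mathbb E[\chi1_A(Z)]$, and choose $c>0$ with $\int_{\{q<c\}}q\le\delta$. Apply Lemma A.3 to $\nu_0=q1_{\{q\ge c\}}dz$ with $L=P/\delta$, and set $\theta=0$ on $\{q<c\}$. Define

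$$\omega=\chi\,\theta(Z),\qquad d\nu=\theta q\,dz.$$

Then $\mathbb E[\omega f(Z)]=\int f\,d\nu$, $\nu\le\mu$, and $\mathbb E[1-\omega]\le3\delta$. With $B=R^{d+1}/c$, inequality (A.1) gives

$$\mathbb E[\omega f(Z)\mid\zeta_S]\le B\int f\,d\nu\qquad(f\ge0,\ S\subsetneq[m]).\tag{A.3}$$

Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and put $\|u\|_N^2=\hat{\mathbb E}|u(Z)|^2$. Almost surely, all $u\in V$ with $\|u\|_\nu=0$ also have $\hat{\mathbb E}[\omega u^2]=0$, because they form a finite-dimensional space. We may ignore them in expressions weighted by $\omega$. Let $\psi=(\psi_1,\dots,\psi_r)$ be a $\nu$-orthonormal basis of $V$ modulo these functions. Lemma A.3 gives $\theta\sum_a\psi_a^2\le L$ almost everywhere.

*Step 2: the variance of one simplex.* We claim that, for $u\in L^2(\nu)$ and $|b|\le1$,

$$\mathbb E\big|\mathbb E_\lambda[\omega\,b(\lambda)u(Z)\psi(Z)]\big|^2\le v\|u\|_\nu^2,\qquad v:=CL^{(d-m+1)/d}.\tag{A.4}$$

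Put $f_a=\theta u\psi_a$. Then $\mathcal Ff_a(\xi)=\int(ue^{-i\xi\cdot z}/q)\,\psi_a\,d\nu$. Bessel's inequality and Plancherel's theorem give, respectively,

$$\sum_a|\mathcal Ff_a(\xi)|^2\le c^{-2}\|u\|_\nu^2,\qquad\int\sum_a|\mathcal Ff_a|^2d\xi=C\int\theta^2u^2|\psi|^2dz\le\frac{CL}c\|u\|_\nu^2.$$

Apply Lemma A.2 to each $f_a$ and sum. Use the first bound on $|\xi|\le L^{1/d}$, where $|\xi|^{-(m-1)}$ is integrable because $m\le d$. Use the second bound on the complement. Each part is at most $CL^{(d-m+1)/d}\|u\|_\nu^2$, which proves (A.4). The assumption on $P$ says precisely that $v=o((N/\log N)^m)$.

*Step 3: mixed points control the population norm.* Let $M=\mathbb E_\lambda[\omega\psi(Z)\psi(Z)^\top]$. Then $\mathbb EM=I$, and (A.3) bounds its conditional means by $BI$. Taking $b=1$ and $u=a\cdot\psi$ in (A.4) gives $\mathbb E|Ma|^2\le v|a|^2$. By Lemma A.4, with probability $1-o(1)$,

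$$\|u\|_\nu^2\le8\,\hat{\mathbb E}[\omega|u(Z)|^2]\le8\|u\|_N^2\qquad\text{for all }u\in V^k.\tag{A.5}$$

*Step 4: label noise.* Let $\Delta=\eta_{\mathrm{mix}}(Z)-\tilde Y$, so that $|\Delta|\le\sqrt2$ and $\mathbb E[\Delta\mid Z]=0$. Define the $k\times r$ matrix $\Gamma=\mathbb E_\lambda[\omega\Delta\psi(Z)^\top]$. Its row $y$ is

$$\mathbb E_\lambda[\omega\,\eta^y_{\mathrm{mix}}(Z)\psi(Z)]-\sum_j1\{Y_j=y\}\,\mathbb E_\lambda[\omega\lambda_j\psi(Z)].$$

Thus (A.4) gives $\mathbb E\|\Gamma\|_F^2\le Cv$. For proper $S$, pairing each row with a unit vector and applying (A.3) gives $\|\mathbb E[\Gamma\mid\zeta_S]\|_F^2\le kB^2$.

Two independent random index tuples intersect with probability $O(1/N)$, and have the same underlying set with probability $\binom Nm^{-1}$. Disjoint tuples contribute no covariance. Partially overlapping tuples contribute at most $kB^2$, by conditioning on the shared examples. Therefore

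$$\mathbb E\|\hat{\mathbb E}\Gamma-\mathbb E\Gamma\|_F^2\le C\big(N^{-1}+vN^{-m}\big)\to0.\tag{A.6}$$

To bound the mean, put $\bar\omega=\mathbb E[\omega\mid Z]$. Since $\mathbb E[\omega\Delta\mid Z]=-\mathbb E[(1-\omega)\Delta\mid Z]$, the squared norm of this vector is at most $2\bar\omega(1-\bar\omega)$. Cauchy–Schwarz then gives $|\mathbb E[\omega\Delta\cdot u(Z)]|\le\sqrt{6\delta}\,\|u\|_\nu$. Splitting $\Delta=\omega\Delta+(1-\omega)\Delta$, we obtain for all $u\in V^k$

$$|\hat{\mathbb E}[\Delta\cdot u(Z)]|\le\big(\sqrt{6\delta}+\|\hat{\mathbb E}\Gamma-\mathbb E\Gamma\|_F\big)\|u\|_\nu+\sqrt{2\hat{\mathbb E}[1-\omega]}\;\|u\|_N.$$

By Markov's inequality, $\hat{\mathbb E}[1-\omega]\le3\sqrt\delta$ with probability at least $1-\sqrt\delta$. Combine this with (A.5) and (A.6). For an absolute constant $C_0$, with probability at least $1-\sqrt\delta-o(1)$,

$$|\hat{\mathbb E}[\Delta\cdot u(Z)]|\le C_0\delta^{1/4}\|u\|_N\qquad\text{for all }u\in V^k.\tag{A.7}$$

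*Step 5: strong convexity.* The integrand of $\hat J_\gamma$ is $\Psi(g)-\tilde Y\cdot g$, where $\Psi(u)=\log\sum_ye^{u^y}+\frac\gamma2|u|^2$. The function $\Psi$ is $\gamma$-strongly convex and has a $(1+\gamma)$-Lipschitz gradient. By (3.1), $g^*$ is bounded and $\nabla\Psi(g^*)=\eta_{\mathrm{mix}}$.

Richness provides deterministic $g^\circ_N\in\mathcal G_N$ with $\|g_N^\circ-g^*\|_{L^2(\mu)}\to0$. By Markov's inequality, $\|g_N^\circ-g^*\|_N\to0$ in probability. For a near-minimizer $g_N$, put $u=g_N-g_N^\circ\in V^k$. On the event (A.7),

$$\hat J_\gamma(g_N)-\hat J_\gamma(g_N^\circ)\ge\frac\gamma2\|u\|_N^2-\Big(C_0\delta^{1/4}+(1+\gamma)\|g_N^\circ-g^*\|_N\Big)\|u\|_N.$$

The left side is at most $o_P(1)$. Hence $\|u\|_N\le3C_0\delta^{1/4}/\gamma$ with probability at least $1-\sqrt\delta-o(1)$. Softmax is $1$-Lipschitz and $\mu-\nu$ has mass at most $3\delta$, so (A.5) yields

$$\int|\phi(g_N)-p^*|_1\,d\mu\le6\delta+\sqrt k\Big(\sqrt8\,\|u\|_N+\|g_N^\circ-g^*\|_{L^2(\mu)}\Big).$$

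Since $\delta$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4.5

For fixed $K\ge1$, define the clipped loss and its risk

$$\ell_g(z,y)=\min\{K,-\log\phi^y(g(z))\},\qquad J^K(g)=\mathbb E\sum_j\lambda_j\ell_g(Z,Y_j).$$

Let $\hat J^K$ be the empirical version. Steps 1 to 3 prove that

$$\mathbb E\sup_{g\in\mathcal G_N}\big(J^K(g)-\hat J^K(g)\big)_+\to0.\tag{A.8}$$

*Step 1: decoupling.* Fix $R$. To each tuple associate the measure $A$ on $\mathbb R^d\times[k]$ given by $A(f)=\mathbb E_\lambda[\chi\sum_j\lambda_jf(Z,Y_j)]$. Since $0\le\ell_g\le K$,

$$J^K(g)-\hat J^K(g)\le K(1-\mathbb E\chi)+(\mathbb EA-\hat{\mathbb E}A)(\ell_g).$$

Take $m$ disjoint groups of $n=\lfloor N/m\rfloor$ examples. Let $\hat A$ average $A$ over the tuples whose $j$th entry comes from group $j$, for each $j$. Averaging $\hat A$ over permutations of the sample gives $\hat{\mathbb E}A$. By Jensen's inequality it suffices to bound the expected supremum with $\hat A$ in place of $\hat{\mathbb E}A$.

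Write $\hat A=n^{-1}\sum_{j\le n}A_j$, where $A_j$ averages over the tuples ending in the $j$th example of the last group. Given the first $m-1$ groups, the $A_j$ are i.i.d. Call their conditional mean $\bar A$.

By (A.1), $\bar A$ is an average of measures supported on $\{|z|\le R\}$ with densities at most $R^{d+1}$. Only an $O(1/n)$ fraction of the pairs of these measures share an example. The density of $\bar A$ therefore has variance $O(1/n)$ at every point, and

$$\mathbb E\|\bar A-\mathbb EA\|_{L^1}\le Cn^{-1/2}.\tag{A.9}$$

*Step 2: restriction to cubes.* Cover $\{|z|\le R\}$ by $O(h^{-d})$ disjoint grid cubes of side $h=N^{-(m-1)/(d-m+1)}$, and fix $\delta\in(0,1)$. Call a cube *crowded* for $g$ if more than $n_1h/\delta$ first-layer neurons are non-affine on it. Each neuron is non-affine on at most $Ch^{-(d-1)}$ cubes. So at most $C\delta h^{-d}$ cubes are crowded, and their total $\bar A$-mass is at most $C\delta$, with $C$ independent of $\delta$.

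Let $\mathcal G'$ be the network class with first-layer width $\lfloor n_1h/\delta\rfloor+2d$ and all other widths unchanged. On an uncrowded cube, $g$ agrees with a member of $\mathcal G'$. Indeed, the affine neurons contribute an affine map to the next layer. That map can be supplied by the $2d$ neurons $(\pm z^i)_+$ and the next layer's biases. The number of parameters of $\mathcal G'$ is

$$W'\le W_1h/\delta+CW_2=o(N/\log N).$$

Dropping the nonnegative empirical loss on crowded cubes gives

$$\sup_{g\in\mathcal G_N}(\bar A-\hat A)(\ell_g)\le CK\delta+\sum_Q\sup_{g\in\mathcal G'}\big|(\bar A-\hat A)(1_Q\ell_g)\big|.\tag{A.10}$$

*Step 3: uniform convergence in one cube.* Real-valued ReLU networks of fixed depth with $W'$ parameters have pseudo-dimension $O(D)$, where $D=W'\log W'=o(N)$ (Bartlett et al., 2019). This applies to the differences $g^s-g^y$. It also applies to their nondecreasing transforms $F_{s,y}=\exp(\min\{g^s-g^y,K\})$.

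Now $\ell_g(z,y)=\min\{K,\log\sum_sF_{s,y}(z)\}$. The sum is at least one, so this is a Lipschitz function of the bounded functions $F_{s,y}$. We use the uniform entropy bound for bounded classes of finite pseudo-dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7). It shows that, in $L^2$ of any probability measure, the class $\{\ell_g:g\in\mathcal G'\}$ has log covering number at most $CD\log(2/\varepsilon)$ at radius $K\varepsilon$, for $0<\varepsilon<1$.

Fix a cube $Q$ and put $a_j=A_j(Q\times[k])$. When $a_j>0$, draw $(z_j',y_j')$ from the normalized restriction of $A_j$ to $Q\times[k]$. Otherwise choose it arbitrarily. Let $\epsilon_j$ be independent random signs. Symmetrization conditional on the first $m-1$ groups, followed by Jensen's inequality, gives

$$\mathbb E\sup_{g\in\mathcal G'}\big|(\bar A-\hat A)(1_Q\ell_g)\big|\le\frac2n\,\mathbb E\sup_{g\in\mathcal G'}\Big|\sum_j\epsilon_ja_j\ell_g(z_j',y_j')\Big|\le C\sqrt{\frac{D\,\mathbb Ea_1^2}n}.$$

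The last step is Dudley's entropy integral, applied to the probability measure with weights proportional to $a_j^2$.

Expand $a_1^2$ as an average over pairs of tuples. For two different tuples, condition on their shared examples and use (A.1). The expected product is at most $(R^{d+1}h^d)^2$. For identical tuples, Lemma A.2 and scaling bound it by

$$C\int|\mathcal F1_Q(\xi)|^2|\xi|^{-(m-1)}d\xi=Ch^{d+m-1}.$$

By the choice of $h$,

$$\mathbb Ea_1^2\le C\big(h^{2d}+n^{-(m-1)}h^{d+m-1}\big)\le Ch^{2d}.$$

The sum in (A.10) therefore has expectation at most $C\sqrt{D/N}\to0$. Together with (A.9), this bounds the limit superior in (A.8) by $K(1-\mathbb E\chi)+CK\delta$. Let $\delta\to0$ and then $R\to\infty$ to obtain (A.8).

*Step 4: convergence of near-minimizers.* Put $H^*=\mathbb EH(\eta_{\mathrm{mix}}(Z))$ and fix $\varepsilon>0$. The bounded logits $\log(\eta_{\mathrm{mix}}+\varepsilon)$ have population cross-entropy at most $H^*+k\varepsilon$.

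One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1(\mu)$ for every finite measure $\mu$ (Hornik, 1991, Theorem 1). Apply this with the activation $t_+-(t-1)_+$. Cross-entropy is Lipschitz in the logits, so we obtain a fixed bounded ReLU network with population loss at most $H^*+(k+1)\varepsilon$. It lies in $\mathcal G_N$ for large $N$, since later layers can pass its output through $u=u_+-(-u)_+$.

The law of large numbers for U-statistics now gives $\inf_{\mathcal G_N}\hat J_0\le H^*+o_P(1)$, as $\varepsilon$ was arbitrary. By (A.8) and $\hat J^K\le\hat J_0$, every near-minimizer has $J^K(g_N)\le H^*+o_P(1)$.

Let $\tilde p$ be the probability vector proportional to $(\max\{\phi^y(g_N),e^{-K}\})_y$. Its normalizer lies in $[1,1+ke^{-K}]$. Consequently,

$$\int d_{\mathrm{KL}}(\eta_{\mathrm{mix}},\tilde p)\,d\mu\le J^K(g_N)-H^*+ke^{-K},\qquad|\tilde p-\phi(g_N)|_1\le2ke^{-K}.$$

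Apply Pinsker's inequality, and then let $K\to\infty$. ∎

### A.5 Proofs of Propositions 4.6 and 4.7

Every model satisfies $\hat J_0(g)\ge\hat{\mathbb E}H(\tilde Y)$. Logits within $\varepsilon$ of $\log(\tilde Y^y+\varepsilon)$ in every coordinate have cross-entropy at most $H(\tilde Y)+(k+2)\varepsilon$. In both proofs we construct networks that take such values on most mixed points and vanish on most test points.

**Proof of Proposition 4.6.** We use thin slabs, in the spirit of Baum (1988). Almost surely any $m+1$ training inputs are affinely independent. For each $m$-subset $\sigma$, we may therefore choose an affine function $l_\sigma$ that vanishes on the points of $\sigma$ and on no other training input. Choose also affine functions $a_{\sigma,y}$ that equal $\tilde Y^y$ on the simplex of $\sigma$.

Fix $\varepsilon>0$. Choose a function $\sum_{i\le r}c_i(a-t_i)_+$ within $\varepsilon$ of $\log(a+\varepsilon)$ on $[0,1]$, where $r$ depends only on $\varepsilon$. Take a ball that contains the data and has $\pi_X$-mass at least $1-\varepsilon$. Let $b$ bound all $|a_{\sigma,y}-t_i|$ on this ball, and define

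$$F(t,a)=(t+a)_+-t_+-(t+a-b)_++(t-b)_+.$$

For $|a|\le b$ we have $F(0,a)=a_+$ and $|F|\le2b$, while $F(t,a)=0$ for $|t|\ge2b$. Consider the network

$$g^y(z)=\sum_\sigma\sum_{i\le r}c_i\,F\big(s\,l_\sigma(z),\,a_{\sigma,y}(z)-t_i\big).$$

Its width is at most $4krN^m$, and it is bounded on the ball uniformly in $s$.

Let $s\to\infty$. At each point of the ball outside the hyperplanes $\{l_\sigma=0\}$, the network is eventually zero. The hyperplane of $\sigma'\ne\sigma$ misses a vertex of $\sigma$, so it meets that simplex in a set of relative measure zero. At almost every mixed point, $g^y$ is therefore eventually within $\varepsilon$ of $\log(\tilde Y^y+\varepsilon)$. For large $s$, dominated convergence gives

$$\hat J_0(g)\le\hat{\mathbb E}H(\tilde Y)+(k+3)\varepsilon,\qquad\pi_X(g\ne0)\le2\varepsilon.$$

Since $n_1/N^m\to\infty$, we may let $\varepsilon\to0$ slowly with $N$. Lemma A.1 completes the proof. ∎

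**Proof of Proposition 4.7.** Project all inputs onto their first two coordinates. The projected density is bounded and has bounded support. For a point $z$, let $r_i=|z-x_i|$. Let $\beta_i\in[0,1)$ be the direction of the line through $z$ and $x_i$, measured in half-turns. Put $\tau=N^{-3}$.

Call $z$ *generic* if $r_i\ge\tau$ and $\beta_i\in[\tau,1-\tau]$ for all $i$, and $|\beta_i-\beta_j|\ge3\tau$ for all $i\ne j$. Call it *$(i,j)$-generic* if these conditions hold except for the separation of that one pair.

If $x_b$ is independent of $(z,x_a)$, then $|\beta_a-\beta_b|<3\tau$ has probability $O(\tau)$. The conditions on $r_b$ and $\beta_b$ alone also fail with probability $O(\tau)$. By a union bound, a test point is generic with probability $1-O(1/N)$.

Now let $z$ be a mixture of $x_i$ and $x_j$. Every pair other than $\{i,j\}$ contains such an independent point. Moreover, $\beta_i=\beta_j$, and the laws of $\beta_i$ and $\min(r_i,r_j)$ do not depend on $N$ and have no atom at zero. So $z$ is $(i,j)$-generic with probability $1-o(1)$.

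Build a Boolean circuit that receives $z$ to $\lceil20\log_2N\rceil$ binary places, with the training set hard-wired to the same precision. It proceeds as follows.

1. It computes each $r_i$ and $\beta_i$. On the inputs just described, accuracy $N^{-4}$ requires $\mathrm{polylog}\,N$ gates per index.
2. It sorts the records $(\beta_i,r_i,y_i)$ by computed direction, using a sorting network with $O(N\log^2N)$ comparators and depth $O(\log^2N)$ (Batcher, 1968).
3. If exactly one adjacent pair $i,j$ has computed directions within $\tau$, it computes the weight $r_j/(r_i+r_j)$ of $x_i$ and outputs the corresponding logits $\log(\tilde Y^y+\varepsilon)$. Otherwise it outputs zero.

On generic points the output is zero. On $(i,j)$-generic mixtures the correct pair is found, and its weight is recovered within $O(1/N)$. For $\varepsilon\ge1/\log N$, the logits can thus be computed within $\varepsilon$. The circuit has size $N\,\mathrm{polylog}\,N$ and depth $\mathrm{polylog}\,N$.

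It remains to implement the circuit with ReLUs. A NAND gate is $1-(a+b-1)_+$. The hard-wired bits are biases, so the architecture does not depend on the data. The input digits can be extracted successively by $O(\log N)$ steep ramps. This is exact outside a set that shrinks to finitely many grid lines as the slopes grow. Those lines are null under $\pi_X$ and, almost surely, under the empirical law of the mixed points.

Decode the output linearly and clip it to $[\log\varepsilon-1,\,2]$. Exceptional mixed points then have loss $O(\log(1/\varepsilon))$, and their mass tends to zero in probability at a rate independent of $\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly gives a near-minimizer with $\pi_X(g_N\ne0)\to0$ in probability. Lemma A.1 applies. ∎
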